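# Graph Period and the Delay Margin of Distributed PI Optimization with Extrapolated Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the distributed proportional-integral (PI) algorithm of Rahimi, each agent evaluates its gradient at an affine combination of its current state and its neighbors' delayed states. In simulations, negative neighbor weights enlarge the tolerable delay. This paper asks how large a delay such weights can absorb. The gains are fixed, the delay is constant and common to all links, and the digraph is strongly connected and weight-balanced. Convergence is required for all smooth costs with a given strong convexity modulus. The answer depends on the period of the digraph. With a common self-weight $w$, the best delay margin has order $w$ for period one. For period two it has order $\sqrt w$, provided the gradient gain is large enough. For period at least three it is bounded over all nonpositive neighbor weights, even with agent-dependent self-weights. Adding the agent's own delayed state to the combination restores order $w$ for every period.

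**Keywords:** Distributed optimization; Communication delay; Delay margin; Graph period; Multi-agent systems.

## I. Introduction

In distributed optimization, agents minimize a sum of private costs by exchanging information with their neighbors. A standard continuous-time method combines local gradient descent with proportional and integral feedback on the disagreement. Kia, Cortés and Martínez [1] proved its convergence on weight-balanced digraphs, and Li, Antsaklis and Lin [2] recently analyzed a related flow on unbalanced digraphs. Both results assume instantaneous communication, and their gain conditions on digraphs involve the Lipschitz constants of the gradients.

Delay can destabilize the method. Yang, Liu and Wang [3] gave linear matrix inequalities (LMIs) that guarantee convergence under delay. Hatanaka et al. [4] handled arbitrary constant delays by changing the transmitted signals through a scattering transformation on bidirectional links.

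Rahimi [5] kept the messages of [3] and moved the point at which each gradient is evaluated. With self-weight $1.3$ and neighbor weights summing to $-0.3$, the tolerable delay in a five-agent example rose from $0.64$ to $0.82$. The LMIs of [5] test one choice of weights at a time. They do not show whether stronger weights continue to help, or on which networks.

This paper answers that question in terms of the period $p$, the greatest common divisor of the lengths of the directed cycles. For fixed gains and a common constant delay on a strongly connected, weight-balanced digraph, the contributions are as follows.

1. Upper bounds on the delay margin are proved uniformly over all nonpositive neighbor weights. For $p\ge3$ the margin is bounded.
2. For a common self-weight $w$, matching lower bounds are proved for nonlinear strongly convex costs in any dimension. They have order $w$ for $p=1$, and order $\sqrt w$ for $p=2$ with a large enough gradient gain. They do not involve the Lipschitz constants.
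3. One extra local term gives a margin of order $w$ for every period and all positive gains, without extra communication.

Limits on achievable delay margins have been studied for unstable linear plants [6] and for consensus under PD protocols [7]. Extrapolation is tuned against delay in a discrete-time momentum method in [8]. The closest precedent for the role of the period is due to Kanter et al. [9], who relate it to synchronization of delay-coupled chaotic units. There the distinction is between $p=1$ and $p>1$. To my knowledge, neither the three regimes found here nor any growth law for the algorithm of [5] has appeared before.

Section II states the problem and Section III gives the results. Sections IV and V discuss their use and give examples. Section VI concludes, and the appendix contains the proofs.

## II. Problem Statement and Preliminaries

Consider $N\ge2$ agents and a nonnegative adjacency matrix $A$ with zero diagonal. Agent $i$ hears agent $j$ when $A_{ij}>0$. Put $D_i=\sum_jA_{ij}$, $D=\operatorname{diag}(D_i)$ and $L=D-A$. Throughout, the digraph is strongly connected and weight-balanced, so $L\mathbf 1=0$ and $\mathbf 1^TL=0$.

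Fix $m>0$. Costs $f_i:\mathbb R^n\to\mathbb R$ are *admissible* if they are $m$-strongly convex and have globally Lipschitz gradients. The dimension and the Lipschitz constants are arbitrary. Let $x^*$ minimize $\sum_if_i$, and put $F(y)=\sum_if_i(y_i)$. Omitting Kronecker products with $I_n$, the algorithm of [5] with constant delay $d$ is

$$
\begin{aligned}
\dot z(t)&=\gamma Lx(t-d),\\
\dot x(t)&=-\alpha\nabla F(y(t))-z(t)-\beta Lx(t-d),\\
y(t)&=Wx(t)-Bx(t-d).
\end{aligned}\tag{1}
$$

The initial history of $x$ is continuous, and $\sum_iz_i(0)=0$. The gains $\alpha,\beta,\gamma>0$ are fixed, and we write $a=\alpha m$.

The *weights* satisfy $W=\operatorname{diag}(w_i)$, $(W-B)\mathbf 1=\mathbf 1$, and $B_{ij}=0$ whenever $A_{ij}=0$. In the notation of [5], $\mathbf w_a=W$ and $\mathbf w_n=-B$. The weights are *extrapolating* if $B\ge0$, in which case every $w_i\ge1$. Write $\underline w=\min_i w_i$ and $\overline w=\max_i w_i$. Both examples in [5] use extrapolating weights with $\underline w=\overline w$.

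The *delay margin* $\tau(W,B)$ is the infimum of the delays $d\ge0$ for which some admissible costs and initial data give $x(t)\not\to\mathbf 1\otimes x^*$.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $A,a,\beta,\gamma$. Their values may change from line to line.

**Lemma 1** (Perron–Frobenius theory [10]). Let $\zeta=e^{2\pi\mathrm i/p}$. There is a diagonal matrix $S$, with powers of $\zeta$ on its diagonal, such that $S^{-1}MS=\zeta M$ for every matrix $M$ supported on the arcs. The unimodular eigenvalues of an irreducible stochastic matrix of period $p$ are the $p$-th roots of unity, and they are simple.

**Lemma 2** (matrix-forest theorem [11]). Let $\mathcal L$ have zero row sums and off-diagonal entries $-\ell_{jk}$, and let $V=\operatorname{diag}(\lambda_k)+\mathcal L$. A *forest* $\mathcal F$ is an acyclic set of arcs with at most one arc leaving each node. Its *roots* are the nodes that no arc leaves, and $\ell(\mathcal F)$ is the product of its arc weights. Then

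$$
\det V=\sum_{\mathcal F}\ell(\mathcal F)\prod_{k\text{ root}}\lambda_k,\qquad
(\operatorname{adj}V)_{ji}=\sum_{\mathcal F:\ j\text{ has root }i}\ell(\mathcal F)\prod_{k\text{ root},\,k\ne i}\lambda_k .
$$

The next lemma is a form of the frequency-sweeping test [12].

**Lemma 3.** Let $\omega>0$, $s=\mathrm i\omega$, $\kappa=\beta+\gamma/s$, and $H=\operatorname{diag}(h_i)$ with all $h_i\ge a$. Put

$$
\Delta(q)=sI+H(W-qB)+\kappa qL,\qquad U(\omega)=(sI+HW)^{-1}(HB-\kappa L).
$$

Suppose that $\Delta(q)$ is singular for some $|q|\le1$, or equivalently that $U(\omega)$ has spectral radius at least one. Then $\tau(W,B)\le2\pi/\omega$.

*Proof.* The matrix $U$ tends to zero at high frequency. By continuity, $U(\omega')$ has an eigenvalue $e^{\mathrm i\omega'd}$ for some $\omega'\ge\omega$ and $0\le d<2\pi/\omega'$. For the scalar costs $h_ix^2/(2\alpha)$, its eigenvector gives a nonzero sinusoidal solution of (1). The $z$-component lies in the range of $L$, so it sums to zero. ∎

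## III. Main Results

### A. Limits on the delay margin

**Theorem 3.1.** There is a constant $C$, independent of the weights, with the following properties.

1. For every period, $\tau(W,B)\le C(1+\underline w)$ whenever all $w_i\ge0$, whatever the signs in $B$. This remains true if diagonal entries $0\le B_{ii}\le w_i$ are allowed.
2. If $p=2$, all extrapolating weights satisfy $\tau(W,B)\le C\,\overline w/\sqrt{\underline w}$.
3. If $p\ge3$, all extrapolating weights satisfy $\tau(W,B)\le C$.

The proof is in the appendix.

To see why the period matters, consider a signal with $x_i(t)=x_j(t-d)$ on every arc. It has $y=x$ for all weights, so extrapolation does not act on it. For $p=1$ such signals are in consensus, and $L$ annihilates them. For $p>1$ they include waves that travel around the cyclic classes. The delayed integral feedback amplifies these waves at first order when $p\ge3$, but only at second order when $p=2$.

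### B. Convergence analysis

For $\theta>0$ and $\nu\in\{1,\tfrac12\}$, consider

$$
W=(1+\theta)I,\qquad B=\theta P,\qquad P=I-\nu D^{-1}L. \tag{2}
$$

For $\nu=1$ these are extrapolating weights. For $\nu=\frac12$ the matrix $B$ has a positive diagonal, which [5] excludes. The gradient is then evaluated at

$$
y_i(t)=x_i(t)+\theta\Big(x_i(t)-\frac12x_i(t-d)-\frac1{2D_i}\sum_jA_{ij}x_j(t-d)\Big). \tag{3}
$$

**Theorem 3.2.** There are positive constants $a_0=a_0(A,\beta,\gamma)$, $\theta_0$ and $c$ such that the choice (2) satisfies the following for all $\theta\ge\theta_0$.

1. If $\nu=1$ and $p=1$, then $\tau\ge c\theta$.
2. If $\nu=1$, $p=2$ and $a\ge a_0$, then $\tau\ge c\sqrt\theta$.
3. If $\nu=\frac12$, then $\tau\ge c\theta$ for every period.

The proof is in the appendix. Together, the two theorems give the growth law.

**Corollary 3.3.** Let $\tau^*(w)$ be the supremum of $\tau(wI,B)$ over extrapolating weights. As $w\to\infty$,

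$$
\tau^*(w)=
\begin{cases}
\Theta(w),&p=1,\\
\Theta(\sqrt w),&p=2\text{ and }a\ge a_0,\\
O(1),&p\ge3 .
\end{cases}
$$

The modification (3) has margin $\Theta(\theta)$ for every period.

For $p=2$ and agent-dependent extrapolating weights, parts 1 and 2 of Theorem 3.1 give $\tau\le C\overline w^{2/3}$. Linear growth is therefore impossible in that case too.

## IV. Benefit and Application of the Results

**Benefit.** The results give a design test that can be read from the cycle lengths. When $p\ge3$, no search over extrapolating weights can pass a fixed ceiling. Convex averaging weights have a ceiling on every digraph, by part 1 of Theorem 3.1. The modification (3) removes the ceiling. It needs no new message or memory, because (1) already uses $x_i(t-d)$.

**Application.** Suppose the gains and a delay bound $\bar d$ are given. Then (3) converges for all admissible costs and all constant $d\le\bar d$ once $\theta\ge C(1+\bar d)$.

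Large weights do reduce speed. Take $d>0$ and $f_i(x)=mx^2/2$. Then $x=e^{-\lambda t}\mathbf 1$, $z=0$ solves (1)–(2) when $\lambda=a(1+\theta-\theta e^{\lambda d})$. This equation has a root in $(0,1/(\theta d))$.

## V. Examples

**Example 1.** The digraphs of [5] can be read from the supports of its matrices $\mathbf w_n$. The five-agent network consists of two directed triangles sharing a node, so $p=3$. Stronger extrapolation therefore cannot make its margin arbitrarily large. The eight-agent network has cycles of lengths $3$ and $4$, so its best margin grows linearly in $w$.

**Example 2.** Let all degrees equal $D_0$, and take $W=(1+\theta)I$ with $\theta\ge0$ and $H=aI$. For weights of any sign, $S\mathbf 1$ is an eigenvector of $U(\omega)$. Its eigenvalue has modulus

$$
\frac{|a\theta+\kappa D_0(1-\bar\zeta)|}{|\mathrm i\omega+a(1+\theta)|}.
$$

For $p\ge3$ this is at least one when $\omega(\omega+a)\le\gamma D_0\sin(2\pi/p)$. For the directed triangle with $D_0=1$ and $a=\gamma=0.6$, Lemma 3 gives $\tau<13.1$ for every $\theta$.

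For $p=2$ the modulus equals one exactly when

$$
\omega^4+(a-2\beta D_0)(a+2a\theta+2\beta D_0)\,\omega^2=4\gamma^2D_0^2 .
$$

If $a>2\beta D_0$, the positive root has order $\theta^{-1/2}$. If $a\le2\beta D_0$, it is at least $\sqrt{2\gamma D_0}$, so the margin is bounded. A gain condition is thus necessary in part 2 of Theorem 3.2.

## VI. Conclusions

At fixed gains and a common constant delay, the benefit of gradient extrapolation depends on the period of the network. For a common self-weight, the best margin is linear for period one and bounded for period at least three. For period two it has square-root order when the gradient gain is large enough. A delayed self-term gives linear growth for every period.

Three questions are left open:

- the exact exponent, between $1/2$ and $2/3$, for agent-dependent self-weights when $p=2$ and $a\ge a_0$;
- the effect of mixed-sign weights on general periodic digraphs;
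- lower bounds for time-varying or link-dependent delays.

## VII. Appendix

### Proof of Theorem 3.1

**Part 1.** Take $H=aI$. The numbers $D_i/(\mathrm i\omega+aw_i)$ lie in one closed quadrant, so the modulus of their sum is at least the modulus of each. Hence

$$
|\operatorname{tr}U(\omega)|=\Big|\sum_i\frac{aB_{ii}-\kappa D_i}{\mathrm i\omega+aw_i}\Big|
\ge\frac{\gamma\min_iD_i}{\omega(\omega+a\underline w)}-N .
$$

For $\omega=c/(1+\underline w)$ with $c$ small, the right side is at least $N$. Lemma 3 applies.

For the other two parts, let $L_B=W-I-B$ be the Laplacian of $B\ge0$, and put

$$
V(u)=(1+u)W-B=\operatorname{diag}(1+uw_j)+L_B .
$$

With $q=\bar\zeta/(1+u)$, Lemma 1 gives

$$
(1+u)S^{-1}\Delta(q)S=(1+u)sI+HV(u)+\kappa(\bar\zeta D-A). \tag{4}
$$

To apply Lemma 3, it suffices to make (4) singular with $|1+u|\ge1$.

**Part 2.** Suppose $\tau\sqrt{\underline w}/\overline w\to\infty$ along a sequence of weights. Choose $K\to\infty$ with $K=o(\tau\sqrt{\underline w}/\overline w)$. By part 1, $K=o(\sqrt{\underline w})$. Set

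$$
\omega=\frac{\sqrt{\underline w}}{K\overline w},\qquad
\eta=\frac{a\overline w}{\min_iD_i},\qquad \xi=\frac\kappa\eta,\qquad\delta=|\xi| .
$$

Then $\omega\to0$, $\delta\asymp K/\sqrt{\underline w}\to0$ and $\xi/\delta\to-\mathrm i$. Both $1/\underline w$ and $\omega/\eta$ are $o(\delta^2)$.

For a fixed $r\in(0,1]$, to be chosen below, take $H=(\eta/r)DW^{-1}$. Its diagonal entries are at least $a$. Since $\zeta=-1$, dividing row $i$ of (4) by $\eta D_i/r$ gives

$$
\operatorname{diag}(\lambda_i)+W^{-1}L_B+r\xi D^{-1}L,\qquad
\lambda_i=u-2r\xi+\frac1{w_i}+\frac{r(1+u)s}{\eta D_i}.
$$

Substitute $u=2r\xi+\delta^2v$. Then $\lambda_i=\delta^2(v+o(1))$ uniformly for $|v|\le1$. By Lemma 2, the determinant equals

$$
\sum_{\mathcal I\ne\emptyset}\ \sum_{k=0}^{N-1}c_{\mathcal I,k}\,(r\xi)^k\prod_{i\in\mathcal I}\lambda_i ,
$$

where $\mathcal I$ ranges over sets of nodes. The coefficients are nonnegative, not all zero, and independent of $r$.

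Divide by $\sum c_{\mathcal I,k}\delta^{k+2|\mathcal I|}$, and pass to a subsequence along which the normalized coefficients converge. The quotient converges uniformly on $|v|\le1$ to

$$
\sum\hat c_{\mathcal I,k}(-\mathrm ir)^kv^{|\mathcal I|},\qquad \hat c_{\mathcal I,k}\ge0,\quad\sum\hat c_{\mathcal I,k}=1 .
$$

This is a nonzero polynomial in $(r,v)$ that vanishes at $v=0$. Fix $r\in(0,1]$ for which it is not identically zero in $v$.

By Hurwitz's theorem, the determinants have zeros $v\to0$. Since $\operatorname{Re}\xi\ge0$, these zeros eventually satisfy

$$
|1+u|\ge\sqrt{1+4r^2\delta^2}-o(\delta^2)>1 .
$$

Lemma 3 now gives $\tau\le2\pi K\overline w/\sqrt{\underline w}=o(\tau)$, a contradiction.

**Part 3.** We reduce (4) to one agent and then find a scale at which two monomials dominate.

*Choice of agent.* By Lemma 2, $V(0)^{-1}$ is nonnegative, and each of its columns is largest on the diagonal. Its rows sum to one, because $V(0)\mathbf 1=\mathbf 1$. Hence $(V(0)^{-1})_{ii}\ge1/N$ for some $i$. Fix this $i$, and define the polynomials

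$$
g=\det V,\qquad g_j=(\operatorname{adj}V)_{ji},\qquad g_*=\sum_jA_{ij}g_j .
$$

They have degree at most $N$ and nonnegative coefficients. Coefficient by coefficient, $g_j\le g_i$ and $g_*\le D_ig_i$.

Put $\psi=g/g_i$, so that $\psi(0)\le N$. Expanding along row $i$ gives

$$
g=(1+uw_i)g_i+\sum_jB_{ij}(g_i-g_j).
$$

Thus $\psi(u)\ge1+u$ for $u\ge0$, and $\psi$ takes every value above $N$ on $(0,\infty)$.

*Choice of scale.* Fix $0<\varepsilon<1/N$. Call $\varrho>0$ *good* if, in each of $g(\varrho)$ and $g_i(\varrho)$, one monomial is at least $1/\varepsilon$ times every other. Write the two dominant monomials as $M\varrho^k$ and $M'\varrho^l$, respectively.

There are at most $N^2$ pairs of monomials to compare. The values of $\log\varrho$ that are not good therefore have measure at most $2N^2\log(1/\varepsilon)$. Since $|d\log\psi/d\log\varrho|\le N$, the corresponding values of $\log\psi$ have measure at most $2N^3\log(1/\varepsilon)$.

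At good points with $k=l$, the value $\log\psi$ lies within $1$ of one of at most $N$ numbers $\log(M/M')$. These values have measure at most $2N$. Consequently there is a good $\varrho$ with

$$
k\ne l,\qquad \varrho\le\psi(\varrho)\le C_\varepsilon:=N e^{2N+1}\varepsilon^{-2N^3}.
$$

This bound is independent of the weights.

*An unstable root.* Take $h_i=h$ and $h_j=h'$ for $j\ne i$. As $h'\to\infty$, the determinant of (4), divided by $h'^{\,N-1}$, converges coefficientwise to

$$
\Xi(u)=hg(u)+\big((1+u)s+\kappa\bar\zeta D_i\big)g_i(u)-\kappa g_*(u).
$$

The coefficient of $u^l$ in $g_*$ is $bM'$ for some $b\in[0,D_i]$. Put

$$
\chi=\mathrm i(\bar\zeta D_i-b),\qquad h=\frac{\gamma|\chi|}{\omega}\,\frac{M'\varrho^l}{M\varrho^k}.
$$

Since $p\ge3$, we have $\operatorname{Re}\chi=D_i\sin(2\pi/p)>0$. Uniformly in the weights and in $|v|\le2$,

$$
\frac{\omega}{\gamma M'\varrho^l}\,\Xi(\varrho v)=|\chi|v^k-\chi v^l+O(\varepsilon+\omega+C_\varepsilon\omega^2).
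$$

The binomial on the right has the zero $v=\exp(\mathrm i\arg\chi/(k-l))$, whose real part is positive. These binomials are nonzero and range over a compact family. By Rouché's theorem, we can choose first $\varepsilon$ and then $\omega$, independently of the weights, so that $\Xi$ has an isolated zero with $\operatorname{Re}u>0$.

Moreover $h\ge\gamma|\chi|/(2\omega C_\varepsilon)$, so decreasing $\omega$ ensures $h\ge a$. For large finite $h'$, Hurwitz's theorem makes (4) singular at some $u$ with $\operatorname{Re}u>0$. Lemma 3 gives $\tau\le2\pi/\omega$. ∎

### Proof of Theorem 3.2

The proof uses Popov and Zames–Falb multipliers [13] and the continuation argument of Megretski and Rantzer [14]. See [15] for the use of such constraints in optimization. The task here is to construct a multiplier that works uniformly in $\theta$ and $d$.

In parts 1 and 3, $P$ is irreducible and aperiodic. We call this the *aperiodic case*, and we call part 2 the *bipartite case*. Throughout, $\theta$ is large.

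For $|q|=1$, define

$$
R=((1+\theta)I-\theta qP)^{-1},\qquad X=qLR,\qquad J=I-\mathbf 1\mathbf 1^T/N .
$$

**Step 1: resolvent estimates.** For $y\in\mathbb C^N$, the following hold with constants depending only on $A$.

(a) $X=JXJ$, $\;|Xy|\le C|Ry|$, $\;|Ry|\le C|y|$, and $\operatorname{Re}y^*DRy\ge c(|Ry|^2+|y|^2/\theta)$.

(b) There is $\sigma>0$ such that $|q-1|\le\sigma$ implies $|Xy|\le C|Jy|/\theta$ and $\operatorname{Re}y^*Xy\ge c|Jy|^2/\theta$.

(c) In the aperiodic case, $|Xy|\le C|Jy|/\theta$ for all $q$.

(d) In the bipartite case, $-\operatorname{Re}y^*Xy\ge c|Xy|^2-C|Jy|^2/\theta$ for all $q$.

The identity in (a) follows from $\mathbf 1^TL=0$ and $LR\mathbf 1=0$. The matrix $P$ is stochastic and satisfies $\mathbf 1^TDP=\mathbf 1^TD$. It is therefore nonexpansive in the norm $|x|_D^2=x^*Dx$. For $x=Ry$ we have $qPx=x-(y-x)/\theta$, so

$$
\operatorname{Re}y^*Dx\ge|x|_D^2+|y-x|_D^2/(2\theta).
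$$

This proves (a).

Next, the subspace $\mathcal V=\{x:\mathbf 1^TDx=0\}$ is $P$-invariant. Let $y'$ be the projection of $y$ onto $\mathcal V$ along $\mathbf 1$. Then $|y'|\asymp|Jy|$ and

$$
\theta Xy=qL\big((1+\theta^{-1})I-qP|_{\mathcal V}\big)^{-1}y'.
$$

By Lemma 1, this inverse extends continuously to $\theta^{-1}=0$ for $q$ near $1$. In the aperiodic case it does so for all $q$. At $(\theta^{-1},q)=(0,1)$ the right side equals $Dy'/\nu$, and $y^*Dy'=|y'|_D^2$. This proves (b) and (c).

In the bipartite case, $v=S\mathbf 1$ has entries $\pm1$ and satisfies $Pv=-v$. Balance gives $v^TDP=-v^TD$. All eigenvalues of $P$ other than $\pm1$ lie inside the unit disc. Hence

$$
X=-2\mu\,\frac{Dvv^TD}{\operatorname{tr}D}+X_0,\qquad \mu=\frac{-q}{1+\theta+\theta q},
$$

where $X_0=JX_0J$ and $\|X_0\|\le C/\theta$. The identity $|1+\theta\mu|=(1+\theta)|\mu|$ yields $\operatorname{Re}\mu\ge|\mu|^2-1/(2\theta)$. Since $v^TD\mathbf 1=0$, it follows that

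$$
-\operatorname{Re}y^*Xy\ge c|\mu|^2|v^TDy|^2-C|Jy|^2/\theta .
$$

Also $|Xy|^2\le C|\mu|^2|v^TDy|^2+C|Jy|^2/\theta^2$. This proves (d).

**Step 2: a frequency-domain inequality.** For $s=\mathrm i\omega\ne0$ and $q=e^{-sd}$, put

$$
Z=aI+sR+(\beta+\gamma/s)X .
$$

Let $E=D/(2\max_iD_i)$. For $T,r>0$ to be chosen, define

$$
\Lambda_1=sE+\frac{I-E}{T}\Big(1-\frac1{1+Ts}\Big),\qquad \Lambda_0=1-\frac r{r-s}.
$$

Write $Q_k=\operatorname{Re}(\Lambda_ky)^*Zy$ for $k=0,1$, and $Y=\omega^2|Ry|^2+|Xy|^2$.

*Estimate of $Q_1$.* With $\Gamma=I+T^2\omega^2E+\mathrm iT\omega(I-E)$, direct computation gives

$$
(1+T^2\omega^2)Q_1=\operatorname{Re}y^*\Gamma\big(-asI+\omega^2R-(\beta s+\gamma)X\big)y .
$$

The first of the three terms is at least $\frac12aT\omega^2|y|^2$. By (a) and Young's inequality, the second is at least

$$
cT^2\omega^4(|Ry|^2+|y|^2/\theta)-C_0\omega^2|y|^2,
$$

where $c$ and $C_0$ depend only on $A$. Choose $T=\max(1,4C_0/a)$. Then

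$$
\begin{aligned}
(1+T^2\omega^2)Q_1\ge{}&\tfrac a4\omega^2|y|^2+c\omega^4(|Ry|^2+|y|^2/\theta)\\
&-\gamma\operatorname{Re}y^*Xy-C(|\omega|+|\omega|^3)|y||Xy| .
\end{aligned}\tag{5}
$$

The constants in (5) depend on $a$ only through $T$. We absorb the last term separately in the two cases, with $\varepsilon>0$ small.

In the aperiodic case, (c) bounds its magnitude by

$$
\theta^{-1}\big(C|Jy|^2+C_\varepsilon\omega^2|y|^2+\varepsilon\omega^4|y|^2\big).
$$

For large $\theta$, the last two contributions are absorbed by the first line of (5). Also, $|y^*Xy|$ and $|Xy|^2$ are at most $C|Jy|^2/\theta$.

In the bipartite case, require $a\ge4C_0$, so that $T=1$. By (a), the magnitude of the last term is at most

$$
\varepsilon|Xy|^2+\varepsilon\omega^4|Ry|^2+C_\varepsilon\omega^2|y|^2 ,
$$

with $C_\varepsilon$ independent of $a$. By (d), this is absorbed once $a\ge a_0:=\max(4C_0,8C_\varepsilon)$.

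In both cases, (5) is at least $c(\omega^2|y|^2+\omega^4|Ry|^2+|Xy|^2)-C|Jy|^2/\theta$. By (a), the bracket dominates $c(1+\omega^2)Y$. Therefore

$$
Q_1\ge c_1\Big(\frac{\omega^2}{1+\omega^2}|y|^2+Y\Big)-\frac{C_1}\theta|Jy|^2 . \tag{6}
$$

*Estimate of $Q_0$.* Put $\lambda^2=\omega^2/(\omega^2+r^2)$. Since $\overline{\Lambda_0}=s/(s+r)$, Young's inequality gives

$$
Q_0\ge\tfrac a2\lambda^2|y|^2-CY+\gamma\operatorname{Re}\frac{y^*Xy}{s+r}.
$$

If $|\omega|d\le\sigma$, then (b) applies and yields

$$
\operatorname{Re}\frac{y^*Xy}{s+r}\ge\frac{cr-C|\omega|}{\theta(\omega^2+r^2)}|Jy|^2
\ge\frac{c'(1-\lambda^2)-C'\lambda^2}{r\theta}|Jy|^2 .
$$

Choose $r=K/\theta$ with $K=4\gamma C'/a$. Then $Q_0\ge c|Jy|^2-CY$ at these frequencies.

From now on assume $d\le\sigma\theta/K$. If $|\omega|d>\sigma$, then $|\omega|>r$, so $\lambda^2\ge\frac12$. In addition,

$$
\gamma\frac{|y^*Xy|}{|s+r|}\le\frac{\gamma d}{\sigma}|y||Xy|\le\frac a8|y|^2+Cd^2|Xy|^2 .
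$$

Thus, at every nonzero frequency,

$$
Q_0\ge c_2|Jy|^2-C_2(Y+d^2|Xy|^2). \tag{7}
$$

*Combination.* Let $\Lambda=\Lambda_1+\dfrac{2C_1}{c_2\theta}\Lambda_0$. For large $\theta$, (6) and (7) give

$$
\operatorname{Re}(\Lambda y)^*Zy\ge\frac{c_1\omega^2}{1+\omega^2}|y|^2+\frac{c_1}2Y+\frac{C_1}\theta|Jy|^2-\frac{Cd^2}\theta|Xy|^2 .
$$

In the bipartite case, the last term is absorbed by $c_1Y/2$ when $d\le c\sqrt\theta$. In the aperiodic case, (c) shows that it is absorbed by $C_1|Jy|^2/\theta$ when $d\le c\theta$. Throughout the claimed delay range, therefore,

$$
\operatorname{Re}(\Lambda y)^*Zy\ge\frac{c_1\omega^2}{1+\omega^2}|y|^2\qquad(\omega\ne0). \tag{8}
$$

**Step 3: stability of the linear part.** Shift the equilibrium $x_i=x^*$, $z_i=-\alpha\nabla f_i(x^*)$ to the origin. Define

$$
\Phi_i(y)=\alpha\big(f_i(x^*+y)-f_i(x^*)-\nabla f_i(x^*)^Ty\big)-\tfrac a2|y|^2 .
$$

Each $\Phi_i$ is convex and has minimum $\Phi_i(0)=0$. The map $\varphi=(\nabla\Phi_i)_i$ is $\ell$-Lipschitz for some $\ell>0$. On the invariant subspace $\mathbf 1^Tz=0$, system (1) becomes

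$$
\dot z=\gamma Lx(t-d),\qquad \dot x=-ay-z-\beta Lx(t-d)-u, \tag{9}
$$

with $u=\varphi(y)$.

First take $u=0$. At an equilibrium, $Lx=0$, so $y=x$ is a consensus vector. Summing the second equation gives $x=0$, and then $z=0$. Thus zero is not a characteristic root. By (8), no other imaginary number is a root.

At $d=0$, a root with $\operatorname{Re}s>0$ would make the matrix

$$
\operatorname{diag}\Big(\frac{s(s+a)}{k_is+\gamma}\Big)+L,\qquad k_i=\beta+\frac{a\theta\nu}{D_i},
$$

singular. For large $\theta$ we have $\gamma/k_i\le a$. Hence

$$
\frac{s(s+a)}{k_is+\gamma}=\frac1{k_i}\Big(s+\Big(a-\frac\gamma{k_i}\Big)\frac s{s+\gamma/k_i}\Big)
$$

has positive real part. The matrix is then strictly diagonally dominant, a contradiction.

As $d$ increases from zero, a linear retarded system can lose exponential stability only through an imaginary root [12]. So (9) with $u=0$ is exponentially stable throughout the delay range.

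The transfer function from $-u$ to $y$ is $G=Z^{-1}$. Both $G$ and $sG$ are bounded on the imaginary axis. The function $G$ is continuous there, and the equilibrium calculation with constant $u$ gives $G(0)=\mathbf 1\mathbf 1^T/(aN)\succeq0$.

**Step 4: nonlinear costs.** Fix $\theta$, $d$, the costs and the initial data. Constants may now depend on all of these. After moving the time origin forward by $d$, we may assume that the history is $C^1$.

For sufficiently small $\varepsilon>0$, all frequencies and all complex vectors $v$ satisfy

$$
\operatorname{Re}v^*(\Lambda+\varepsilon)Gv\ge-\frac\varepsilon{2\ell}|v|^2 . \tag{10}
$$

On a neighborhood of $\omega=0$ that does not depend on $\varepsilon$, this follows from (8), continuity and $G(0)\succeq0$. Elsewhere it follows from (8) with $y=Gv$, together with $|v||Gv|\le|v|^2/(2\ell)+\ell|Gv|^2/2$.

Consider (9) with $u=v+e$, where $v=\rho\varphi(y)$, $\rho\in[0,1]$ and $e\in L^2[0,\infty)$. Suppose first that $y\in L^2$. Then

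$$
y=y^0-G(v+e),
$$

where the free response $y^0$ and its derivative belong to $L^2[0,\infty)$. In particular, $\dot y\in L^2[0,\infty)$.

Extend $v$ and $y$ by zero to negative times. Convexity gives

$$
v_i(t)^T\big(y_i(t)-y_i(t+h)\big)\ge\rho\big(\Phi_i(y_i(t))-\Phi_i(y_i(t+h))\big).
$$

For every real $h$, the integral of the left side over $\mathbb R$ is therefore nonnegative. The filters $1/(1+Ts)$ and $r/(r-s)$ are convolutions with probability densities. Hence all terms of $\Lambda$ other than $sE$ contribute nonnegatively to $\langle v,\Lambda y\rangle$.

For the term $sE$, with the derivative taken on $(0,\infty)$, we have

$$
\int_0^\infty v_i^T\dot y_i\,dt=-\rho\Phi_i(y_i(0)).
$$

Finally, $v^Ty\ge|v|^2/\ell$. Together these facts give

$$
\langle v,(\Lambda+\varepsilon)y\rangle\ge\frac\varepsilon\ell\|v\|^2-C .
$$

On the other hand, Parseval's identity and (10) give

$$
\langle v,(\Lambda+\varepsilon)y\rangle\le\frac\varepsilon{2\ell}\|v\|^2+C(1+\|e\|)\|v\| .
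$$

It follows that

$$
\|y\|\le C_3(1+\|e\|), \tag{11}
$$

with $C_3$ independent of $\rho$ and $e$.

It remains to remove the assumption $y\in L^2$. For $\rho=0$ it holds for every $e$, by Step 3. Suppose it holds for every $e$ at some $\rho$, and let $|\rho'-\rho|\le1/(2\ell C_3)$.

On any interval $[0,t_1]$, the solution for $\rho'$ agrees with the solution for $\rho$ driven by $e+(\rho'-\rho)\varphi(y)1_{[0,t_1]}$. By (11),

$$
\|y\|_{L^2[0,t_1]}\le C_3(1+\|e\|)+\tfrac12\|y\|_{L^2[0,t_1]} .
$$

Letting $t_1\to\infty$ shows that $y\in L^2$ for $\rho'$. Finitely many such steps reach $\rho=1$.

Taking $e=0$ gives $u=\varphi(y)\in L^2$. The state of the exponentially stable system (9) with an $L^2$ input tends to zero. In the original coordinates, $x_i(t)\to x^*$ for every $i$. ∎
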